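# Small-loss Adaptive Regret via a Loss Clock: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2024) showed that one online algorithm can achieve small-loss adaptive regret for convex, exp-concave and strongly convex smooth functions, while keeping worst-case guarantees without smoothness. We give a short, self-contained proof of these six bounds through a simpler algorithm. The algorithm runs familiar fixed-rate experts on a clock that advances with the learner's loss. Two elementary lemmas yield one inequality that holds on every interval, and each of the six bounds follows by choosing a learning rate and bounding the clock. The proof needs no adaptive-rate meta-algorithm and no calibrated restart thresholds. The algorithm keeps $O(\log^2 t)$ experts and queries one gradient and one function value per round. It knows neither the horizon nor the smoothness constant.

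## 1. Introduction

In online convex optimization (OCO), a learner picks a point $\mathbf w_t$ in a convex set $\mathcal W\subseteq\mathbb R^d$ in each round $t$. It then pays $f_t(\mathbf w_t)$ for a convex function $f_t$ that it did not know in advance (Zinkevich, 2003). When the environment changes, no single decision is a good benchmark for the whole game. Adaptive regret (Hazan & Seshadhri, 2007; Daniely et al., 2015) therefore asks for a bound on
$$
\mathrm{Regret}([r,s])=\sum_{t=r}^s f_t(\mathbf w_t)-L^*_{r,s},\qquad L^*_{r,s}=\min_{\mathbf u\in\mathcal W}\sum_{t=r}^s f_t(\mathbf u),
$$
for all intervals $[r,s]$ at once. A *small-loss* bound depends on $L^*_{r,s}$ and $L^*_{1,s}$ in place of $s-r$ and $s$.

Zhang et al. (2019) obtained such a bound for convex and smooth functions. The main theorem of Yang et al. (2024, Theorem 3.11) covers convex, exp-concave and strongly convex functions, smooth or not, with one algorithm named USIA. Its analysis combines three expert-algorithms, a sleeping version of Adapt-ML-Prod, and a sequence of restart thresholds computed from the regret bound itself. We show that the same guarantees follow from much less.

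We start from the surrogate losses and weights of UMA, the worst-case algorithm of Zhang et al. (2021), and change how time is measured. After normalization, round $t$ lasts
$$
a_t=\min\{1,\ f_t(\mathbf w_t)+\|\nabla f_t(\mathbf w_t)\|^2\}
$$
units of clock time. This number dominates both the regret of the round and the squared gradient norm. These two facts give regret bounds in terms of clock time, with no smoothness assumption. The worst-case bounds then follow from $a_t\le1$. The small-loss bounds follow because smoothness gives $a_t=O(f_t(\mathbf w_t))$.

**Technical Challenge.** The clock measures the loss of the learner, whereas the theorem concerns the loss of the comparator. Earlier analyses connect the two by making every restart threshold so large that the comparator must suffer some loss between consecutive restarts. We make the connection only at the end of the proof, by solving one scalar inequality. For this step to lose nothing, we bound the beginning of each interval trivially, by its clock time, and use experts only on the remainder (Lemma A.2). Table 1 compares the two proofs.

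*Table 1. Ingredients of the two proofs.*

| | Yang et al. (2024) | This work |
|---|---|---|
| Expert-algorithms | SOGD, S²OGD and ONS | one regularized-leader rule |
| Meta-algorithm | sleeping Adapt-ML-Prod, varying rates | exponential weights, fixed rates |
| Schedule | thresholds computed from the regret bound | integer values of the clock |
| Inputs | gradient bound, diameter, smoothness, horizon $T$ | gradient bound, diameter |
| Curvature moduli | $[1/T,1]$ | $(0,1]$ |
| Suppressed factors | powers of $\log\log T$ | none |
| Active experts | $O(\log^2T)$ | $O(\log^2t)$ |
| One gradient per round | separate variant and proof | same algorithm and proof |

## 2. Related Work

We review the two lines of work from which our ingredients come.

### 2.1. Adaptive Regret

Hazan & Seshadhri (2007) obtain adaptive regret by starting experts at different times and pruning them. Daniely et al. (2015) organize the lifetimes of the experts as geometric covering intervals. Zhang et al. (2019) introduce the compact form of these intervals that we use, and index them by the times at which an expert's loss crosses a threshold.

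The idea of driving the schedule by the loss of the final decisions is due to Zhao et al. (2022), who use time-varying thresholds. Yang et al. (2024) follow this approach. So do Xie et al. (2026), who prove gradient-variation interval bounds for convex functions and also treat unknown Lipschitz and smoothness constants. Our clock is a version of this schedule in which the thresholds need no calibration.

### 2.2. Universal Algorithms

MetaGrad (van Erven & Koolen, 2016) adapts to unknown exp-concavity through quadratic surrogate losses and exponential weights tilted by the learning rate. Wang et al. (2020) supply the surrogate that we use for strong convexity. UMA (Zhang et al., 2021) runs both surrogates as sleeping experts, and observes that general convex functions need no third family. UMA and its extensions (Zhang et al., 2025) bound the adaptive regret in terms of numbers of rounds. For static regret, Yang et al. (2026) recently achieved universality with a single learner.

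Our Lemma A.1 is essentially the single-interval argument behind UMA, with the log-determinant estimate of Hazan et al. (2007). We prove it in full and claim no novelty for it. Our contribution is the choice of clock, the truncated inequality in Lemma A.2, and the resulting derivation of all six bounds.

## 3. Main Results

We fix the setting, describe the algorithm and state the theorem. Appendix A contains the whole proof.

### 3.1. Preliminaries

**Assumption 3.1.** Each $f_t$ is convex, and $\|\nabla f_t(\mathbf w)\|\le G$ on $\mathcal W$.

**Assumption 3.2.** The set $\mathcal W$ is nonempty, compact and convex, with diameter at most $D$.

**Assumption 3.3.** Each $f_t$ is nonnegative on $\mathcal W$.

The next assumption is needed only for the small-loss bounds.

**Assumption 3.4 (smoothness).** For all $t$ and all $\mathbf w\in\mathcal W$, we have $\|\nabla f_t(\mathbf w)\|^2\le4Hf_t(\mathbf w)$.

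**Clarifications on Assumption 3.4.** This is the self-bounding property of Srebro et al. (2010), and it is the form in which Yang et al. (2024) use smoothness. It holds whenever $f_t$ is nonnegative and $H$-smooth on $\mathbb R^d$, because
$$
0\le f_t\big(\mathbf w-\nabla f_t(\mathbf w)/H\big)\le f_t(\mathbf w)-\|\nabla f_t(\mathbf w)\|^2/(2H).
$$
Their assumption is worded as smoothness over $\mathcal W$. It must be understood to include self-bounding, since otherwise their theorem is false (Appendix B).

**Definition 3.5.** A function $f$ is *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave on $\mathcal W$. It is *$\lambda$-strongly convex* if $f(\mathbf w)-f(\mathbf u)\le\langle\nabla f(\mathbf w),\mathbf w-\mathbf u\rangle-\frac\lambda2\|\mathbf w-\mathbf u\|^2$ for all $\mathbf w,\mathbf u\in\mathcal W$.

**Normalization.** Fix $\mathbf w_0\in\mathcal W$. Replace $\mathcal W$ by $(\mathcal W-\mathbf w_0)/D$, and replace $f_t$ by $\mathbf x\mapsto f_t(\mathbf w_0+D\mathbf x)/(GD)$. This divides losses and regret by $GD$, and turns $(H,\alpha,\lambda)$ into $(HD/G,\ \alpha GD,\ \lambda D/G)$. In the algorithm and the proofs, we therefore assume $G=D=1$ and $\mathbf 0\in\mathcal W$.

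### 3.2. A Universal Algorithm with a Loss Clock

**The Clock.** Write $\mathbf g_t=\nabla f_t(\mathbf w_t)$, and define
$$
a_t=\min\{1,\ f_t(\mathbf w_t)+\|\mathbf g_t\|^2\},\qquad C_1=2,\qquad C_{t+1}=C_t+a_t. \tag{1}
$$
For any $\mathbf u\in\mathcal W$, the difference $f_t(\mathbf w_t)-f_t(\mathbf u)$ is at most $f_t(\mathbf w_t)$. It is also at most $\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle\le1$. Hence
$$
f_t(\mathbf w_t)-f_t(\mathbf u)\le a_t,\qquad \|\mathbf g_t\|^2\le a_t\le1. \tag{2}
$$

**Construction of Intervals.** Let $\mathcal P=\{\frac12,\frac14,\frac18,\dots\}$, and let $b(n)$ be the largest power of two dividing $n$. An *expert* is a triple $E=(n,\eta,\sigma)$ consisting of

- a rate $\eta\in\mathcal P$;
- a starting time $n$, which is a positive integer multiple of $1/\eta$;
- a type $\sigma\in\{\mathrm{exp},\mathrm{str}\}$.

The expert is *active* in round $t$ if
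$$
n\le C_t<n+b(n). \tag{3}
$$
The clock is nondecreasing, so the active rounds of an expert are consecutive.

The set $\mathcal E_t$ of active experts is nonempty: take $n=2^{\lfloor\log_2C_t\rfloor}$ and $\eta=\frac12$. For each $k\le\log_2C_t$, at most one $n$ with $b(n)=2^k$ satisfies (3), and this $n$ carries $2k$ experts. Thus $|\mathcal E_t|=O(\log^2C_t)$, where $C_t\le t+1$.

**Expert-algorithm.** Let $M_t^{\mathrm{exp}}=\mathbf g_t\mathbf g_t^\top$ and $M_t^{\mathrm{str}}=\|\mathbf g_t\|^2I$. Define the surrogate gain
$$
h_t^{\eta,\sigma}(\mathbf x)=\eta\langle\mathbf g_t,\mathbf w_t-\mathbf x\rangle-\eta^2(\mathbf w_t-\mathbf x)^\top M_t^\sigma(\mathbf w_t-\mathbf x). \tag{4}
$$
An active expert $E=(n,\eta,\sigma)$ whose first active round is $p$ follows the regularized leader:
$$
\mathbf x_t^E=\operatorname*{argmax}_{\mathbf x\in\mathcal W}\Big\{-\|\mathbf x\|^2+\sum_{\tau=p}^{t-1}h_\tau^{\eta,\sigma}(\mathbf x)\Big\}. \tag{5}
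$$

**Meta-algorithm.** Every expert has initial weight $\pi_1^E=1$, and its weight changes only in its active rounds. Writing $\eta_E$ and $\sigma_E$ for the rate and type of $E$, we set
$$
\mathbf w_t=\frac{\sum_{E\in\mathcal E_t}\eta_E\,\pi_t^E\,\mathbf x_t^E}{\sum_{E\in\mathcal E_t}\eta_E\,\pi_t^E},\qquad
\pi_{t+1}^E=\pi_t^E\exp\big(h_t^{\eta_E,\sigma_E}(\mathbf x_t^E)\big)\quad\text{for }E\in\mathcal E_t. \tag{6}
$$

> **Algorithm 1** Universal algorithm with a Loss Clock (ULC)
>
> Set $C_1=2$. For $t=1,2,\dots$:
> 1. Determine the active experts by (3) and their points by (5).
> 2. Play $\mathbf w_t$ from (6), and observe $f_t(\mathbf w_t)$ and $\mathbf g_t$.
> 3. Update the active weights by (6) and the clock by (1).

Inside $O(\cdot)$, we read $\log x$ as $\log_2(2+x)$, so that the bounds make sense for small $x$.

**Theorem 3.6.** *Under Assumptions 3.1–3.3, ULC satisfies the following bounds on $\mathrm{Regret}([r,s])$, simultaneously for all intervals $[r,s]$ and all $\alpha,\lambda\in(0,1]$.*

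| $f_r,\dots,f_s$ are | with Assumption 3.4 | without Assumption 3.4 |
|---|---|---|
| $\alpha$-exp-concave | $O\big(\frac d\alpha\log L^*_{1,s}\log L^*_{r,s}\big)$ | $O\big(\frac d\alpha\log s\log(s-r)\big)$ |
| $\lambda$-strongly convex | $O\big(\frac1\lambda\log L^*_{1,s}\log L^*_{r,s}\big)$ | $O\big(\frac1\lambda\log s\log(s-r)\big)$ |
| convex | $O\big(\sqrt{L^*_{r,s}\log L^*_{1,s}\log L^*_{r,s}}+\log L^*_{1,s}\big)$ | $O\big(\sqrt{(s-r+1)\log s\log(s-r)}\big)$ |

*The constants depend only on $G$ and $D$, and on $H$ in the small-loss bounds.*

**Remark.** These are all the guarantees of Yang et al. (2024, Theorem 3.11), with the query complexity of their Theorem E.1. We obtain them for ULC and do not analyze the iterates of USIA. Curvature is needed only inside $[r,s]$, so the function type may change over time.

The additive term in the convex bound does not weaken their result. Their statement suppresses such a term, and their explicit bound (their Eq. (36)) contains a larger one, of order $\log L^*_{1,s}\log L^*_{r,s}$.

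**Parameter Setting.** ULC uses $G$ and $D$ for normalization and has no other parameter. The objective in (5) is a quadratic whose coefficients can be updated incrementally. Maximizing it takes one Euclidean projection for type str, and one matrix-weighted projection for type exp. The experts of USIA use the same kinds of projection.

## 4. Conclusion

Universal small-loss adaptive regret follows from a fixed-rate expert analysis once time is measured by the learner's loss and gradients. Curvature enters the proof only through the choice of a rate and a type. Smoothness enters only through an upper bound on the clock. This separation shortens the proof and removes the horizon and the smoothness constant from the algorithm.

## A. Analysis of ULC

We use two calculus inequalities, each checked by differentiating the difference of the two sides. The first is the Prod inequality of Cesa-Bianchi et al. (2005).
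$$
y-y^2\le\ln(1+y)\quad(y\ge-\tfrac12),\qquad\quad \ln(1+y)\le y-\tfrac14y^2\quad(-1<y\le1). \tag{7}
$$
Write $A_{r,s}=\sum_{t=r}^sa_t$. Let $\kappa=d$ for type exp and $\kappa=1$ for type str.

### A.1. Proof of Theorem 3.6

The first lemma bounds the surrogate gain of any comparator over an initial part of an expert's life.

**Lemma A.1.** *Suppose that the expert $(n,\eta,\sigma)$ is first active in round $p$ and is still active in round $q$. Then, for all $\mathbf u\in\mathcal W$,*
$$
\sum_{t=p}^qh_t^{\eta,\sigma}(\mathbf u)\le\ln(2C_q)+1+\kappa\ln(1+A_{p,q})\le4\kappa\log_2C_q .
$$

The second lemma extends this to an arbitrary interval. Fix $[r,s]$ and set
$$
A=A_{r,s},\qquad B=4\log_2C_s\ge4,\qquad \Gamma=B\big(3+\log_2(1+A/B)\big).
$$

**Lemma A.2.** *For all $\eta\in\mathcal P$, both types $\sigma$ and all $\mathbf u\in\mathcal W$,*
$$
\sum_{t=r}^s\min\{\eta a_t,\ h_t^{\eta,\sigma}(\mathbf u)\}\le\kappa\Gamma .
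$$

Let $\mathbf u$ attain $L^*_{r,s}$, and write
$$
\delta_t=f_t(\mathbf w_t)-f_t(\mathbf u),\qquad z_t=\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle\in[-1,1],\qquad R=\sum_{t=r}^s\delta_t .
$$
By (2), we always have $\eta\delta_t\le\eta a_t$. To apply Lemma A.2, it therefore suffices to compare $\eta\delta_t$ with $h_t^{\eta,\sigma}(\mathbf u)$.

**Exp-concave functions.** Let $\gamma=\min\{1,\alpha\}$. The function $e^{-\gamma f_t}=(e^{-\alpha f_t})^{\gamma/\alpha}$ is concave, so it lies below its tangent at $\mathbf w_t$. This gives $e^{\gamma\delta_t}\le1+\gamma z_t$, and (7) yields $\delta_t\le z_t-\gamma z_t^2/4$. Take $\eta\in\mathcal P\cap(\gamma/8,\gamma/4]$. Then $\eta\delta_t\le h_t^{\eta,\mathrm{exp}}(\mathbf u)$, and hence
$$
R\le d\,\Gamma/\eta\le8d\,\Gamma/\min\{1,\alpha\}. \tag{8}
$$

**Strongly convex functions.** Let $\mu=\min\{1,\lambda\}$ and take $\eta\in\mathcal P\cap(\mu/4,\mu/2]$. Since $\eta\|\mathbf g_t\|^2\le\lambda/2$, Definition 3.5 gives $\eta\delta_t\le h_t^{\eta,\mathrm{str}}(\mathbf u)$. Hence
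$$
R\le\Gamma/\eta\le4\Gamma/\min\{1,\lambda\}. \tag{9}
$$

**General convex functions.** By convexity and (2), we have $\eta\delta_t\le\eta z_t\le h_t^{\eta,\mathrm{str}}(\mathbf u)+\eta^2a_t$. Thus $R\le\Gamma/\eta+\eta A$ for every $\eta\in\mathcal P$. If $A\ge4\Gamma$, take $\eta\in\mathcal P$ with $\frac12\sqrt{\Gamma/A}<\eta\le\sqrt{\Gamma/A}$. If $A<4\Gamma$, use $R\le A\le2\sqrt{A\Gamma}$. In both cases,
$$
R\le3\sqrt{A\Gamma}. \tag{10}
$$

It remains to bound the clock in (8)–(10).

**Bounds for non-smooth functions.** Since $a_t\le1$, we have $A\le s-r+1$ and $C_s\le s+1$. Therefore $\Gamma=O(\log s\log(s-r))$, and (8)–(10) give the three worst-case bounds.

**Small-loss bounds.** Assumption 3.4 gives $a_t\le cf_t(\mathbf w_t)$ with $c=1+4H$. By (10) and the AM–GM inequality,
$$
A\le c(L^*_{r,s}+R)\le cL^*_{r,s}+\tfrac12A+\tfrac92c^2\Gamma .
$$
The logarithm grows sublinearly. So there is a constant $c'$, depending only on $H$, such that $\frac92c^2(3+\log_2(1+x))\le x/4+c'$ for all $x\ge0$. Taking $x=A/B$ gives $\frac92c^2\Gamma\le A/4+c'B$, and therefore
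$$
A\le4cL^*_{r,s}+4c'B. \tag{11}
$$

Inequality (11) did not use curvature, so it also holds for the interval $[1,s]$, with the same $B$. It follows that
$$
C_s\le2+A_{1,s}\le2+4cL^*_{1,s}+16c'\log_2C_s .
$$
The last term is at most $C_s/2+O(1)$. Hence $C_s=O(1+L^*_{1,s})$ and $B=O(\log L^*_{1,s})$.

Dividing (11) by $B$ gives $A/B=O(1+L^*_{r,s})$, so
$$
\Gamma=O(\log L^*_{1,s}\log L^*_{r,s}).
$$
Now (8) and (9) give the first two small-loss bounds. For the third, suppose first that $L^*_{r,s}\ge B$. Then (11) gives $A=O(L^*_{r,s})$, and we apply (10). Otherwise, (11) gives $R\le A=O(B)=O(\log L^*_{1,s})$. ∎

### A.2. Proof of Lemma A.1

Write $h_t=h_t^{\eta,\sigma}$, and let $\mathbf x_t$ be the point of the given expert in round $t$.

**The weights.** For $E\in\mathcal E_t$, put $y_t^E=\eta_E\langle\mathbf g_t,\mathbf w_t-\mathbf x_t^E\rangle\in[-\frac12,\frac12]$. Both matrices in (4) dominate $\mathbf g_t\mathbf g_t^\top$, so (7) gives
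$$
\pi_{t+1}^E\le\pi_t^E\exp\big(y_t^E-(y_t^E)^2\big)\le\pi_t^E(1+y_t^E).
$$
The definition of $\mathbf w_t$ implies $\sum_{E\in\mathcal E_t}\pi_t^Ey_t^E=0$. So the update in round $t$ does not increase the total weight of $\mathcal E_t$.

Every expert that is active in some round up to $q$ has starting time at most $C_q$. The number of experts with such a starting time is $2\sum_{\eta'\in\mathcal P}\lfloor\eta'C_q\rfloor\le2C_q$. Each has initial weight $1$, so their total weight after round $q$ is at most $2C_q$. In particular,
$$
\sum_{t=p}^qh_t(\mathbf x_t)\le\ln(2C_q). \tag{12}
$$

**The leader.** For $p-1\le t\le q$, define
$$
Q_t(\mathbf x)=-\|\mathbf x\|^2+\sum_{\tau=p}^th_\tau(\mathbf x),\qquad \Sigma_t=I+\eta^2\sum_{\tau=p}^tM_\tau^\sigma .
$$
The function $Q_t$ is a quadratic with Hessian $-2\Sigma_t$. Fix $t\in[p,q]$ and $\mathbf x\in\mathcal W$. Since $\mathbf x_t$ maximizes $Q_{t-1}$ over $\mathcal W$, we have $\langle\nabla Q_{t-1}(\mathbf x_t),\mathbf x-\mathbf x_t\rangle\le0$. With $\mathbf v_t=\nabla h_t(\mathbf x_t)$, expanding $Q_t$ at $\mathbf x_t$ gives
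$$
\begin{aligned}
Q_t(\mathbf x)&\le Q_t(\mathbf x_t)+\langle\mathbf v_t,\mathbf x-\mathbf x_t\rangle-(\mathbf x-\mathbf x_t)^\top\Sigma_t(\mathbf x-\mathbf x_t)\\
&\le\max_{\mathcal W}Q_{t-1}+h_t(\mathbf x_t)+\tfrac14\mathbf v_t^\top\Sigma_t^{-1}\mathbf v_t .
\end{aligned} \tag{13}
$$
Here $\mathbf v_t=-\eta\mathbf g_t+2\eta^2M_t^\sigma(\mathbf w_t-\mathbf x_t)$, and $\eta\le\frac12$.

- For type exp, $\mathbf v_t$ equals $\eta\mathbf g_t$ times a scalar of absolute value at most $2$. Put $\Delta_t=\det\Sigma_t$.
- For type str, $\|\mathbf v_t\|\le2\eta\|\mathbf g_t\|$, and $\Sigma_t$ is a multiple of $I$. Define $\Delta_t$ by $\Sigma_t=\Delta_tI$.

In both cases,
$$
\tfrac14\mathbf v_t^\top\Sigma_t^{-1}\mathbf v_t\le\eta^2\mathbf g_t^\top\Sigma_t^{-1}\mathbf g_t=1-\frac{\Delta_{t-1}}{\Delta_t}\le\ln\frac{\Delta_t}{\Delta_{t-1}} .
$$
For type exp, the equality is the identity $\det(\Sigma-\mathbf y\mathbf y^\top)=(1-\mathbf y^\top\Sigma^{-1}\mathbf y)\det\Sigma$. For type str, it follows from $\Delta_t=\Delta_{t-1}+\eta^2\|\mathbf g_t\|^2$.

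We have $\max_{\mathcal W}Q_{p-1}=0$ and $\Delta_{p-1}=1$. By (2), every eigenvalue of $\Sigma_q$ is at most $1+A_{p,q}$, so $\Delta_q\le(1+A_{p,q})^\kappa$. Maximize (13) over $\mathbf x$ and sum over $t$. Since $\|\mathbf u\|\le1$, we obtain
$$
\sum_{t=p}^qh_t(\mathbf u)-1\le\max_{\mathcal W}Q_q\le\sum_{t=p}^qh_t(\mathbf x_t)+\kappa\ln(1+A_{p,q}).
$$
Together with (12), this proves the first inequality of the lemma. The second follows from $1+A_{p,q}\le C_q$, $\log_2C_q\ge1$ and $1+3\ln2<4$. ∎

### A.3. Proof of Lemma A.2

Let $m$ be the power of two in $(B/(2\eta),\,B/\eta]$. Then $m\ge B$ and $m\ge1/\eta$, so $m$ is a multiple of $1/\eta$. Let $n_0$ be the smallest multiple of $m$ that exceeds $C_r$, and define $n_{i+1}=n_i+b(n_i)$.

Since $n_i/b(n_i)$ is odd, we have $b(n_{i+1})\ge2b(n_i)$, and hence $b(n_i)\ge2^im$. Thus each $E_i=(n_i,\eta,\sigma)$ is an expert, and it is active exactly when $n_i\le C_t<n_{i+1}$. We split $[r,s]$ according to the value of the clock.

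*Rounds with $C_t<n_0$.* These form an interval $[r,q]$, and $A_{r,q}=C_q+a_q-C_r\le m+1$. By the first entry of the minimum, they contribute at most $\eta(m+1)\le2B$.

*Rounds with $n_i\le C_t<n_{i+1}$.* Since $C_r<n_i$, the expert $E_i$ is inactive up to round $r$. If this piece is nonempty, it is therefore an interval that starts at the first active round of $E_i$. By the second entry of the minimum and Lemma A.1, it contributes at most $\kappa B$.

The $i$-th piece can be nonempty only if
$$
(2^i-1)B\le n_i-n_0\le C_s-C_r\le A .
$$
So at most $1+\log_2(1+A/B)$ of these pieces are nonempty. Adding all contributions gives at most $\kappa\Gamma$. ∎

## B. More Discussions

**Smoothness on the Domain Alone.** Suppose that gradients are only required to be Lipschitz on $\mathcal W$. Then no deterministic algorithm, USIA included, has the dimension-free small-loss bound for convex functions. We adapt the coordinate-by-coordinate lower bound of Sakaue et al. (2025).

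Take $\mathcal W=[0,d^{-1/2}]^d$ and $T=d$, and let $x^{(t)}$ denote the $t$-th coordinate of $\mathbf x$. In round $t$, let $f_t$ be whichever of
$$
\max\{0,\ 1/d+x^{(t)}\}\qquad\text{and}\qquad\max\{0,\ 1/d+d^{-1/2}-x^{(t)}\}
$$
is larger at $\mathbf w_t$. Both functions are convex and nonnegative on $\mathbb R^d$, affine near $\mathcal W$, and at most $2$ on $\mathcal W$. Also $G=D=1$.

The learner loses at least $1/d+1/(2\sqrt d)$ per round, while the best vertex loses $1/d$ per round. Hence $L^*_{1,T}=1$, and yet the regret is at least $\sqrt T/2$.

**Subgradients.** The proof also covers non-differentiable losses, with $\mathbf g_t$ any subgradient of norm at most $1$. Only the tangent inequality before (8) needs a comment. The function $\phi(\theta)=\exp(-\gamma f_t(\mathbf w_t+\theta(\mathbf u-\mathbf w_t)))$ is concave on $[0,1]$ and satisfies $\phi(\theta)\le\phi(0)e^{\gamma\theta z_t}$. Therefore
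$$
\phi(1)-\phi(0)\le\frac{\phi(\theta)-\phi(0)}\theta\le\phi(0)\,\frac{e^{\gamma\theta z_t}-1}\theta .
$$
Letting $\theta\downarrow0$ gives $e^{\gamma\delta_t}\le1+\gamma z_t$.

**Dependence on the Dimension.** In the explicit exp-concave bounds of Yang et al. (2024, Appendix D.1), the factor $d$ multiplies only logarithms that depend on $[r,s]$. Our proof recovers this refinement under their convention that $\log\log T$ is a constant. Using the first inequality of Lemma A.1 in the proof of Lemma A.2 replaces $d\,\Gamma$ in (8) by
$$
\big(B+d\ln(1+A)\big)\big(3+\log_2(1+A/B)\big).
$$
We always have $\ln(1+A)=O(\log(s-r))$. Under Assumption 3.4, inequality (11) gives $\ln(1+A)=O(\log L^*_{r,s}+\log\log s)$.
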